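# A short proof of the layer-wise lower bounds on adversarial perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A very small change to an image can alter the label that a neural network assigns to it. Peck, Roels, Goossens and Saeys (2017) bounded the size of such changes from below by a recursion over softmax, fully-connected, convolutional and pooling layers. We prove their network bound from the Cauchy–Schwarz inequality and one-variable calculus. The idea is to measure a feature map by its largest entry. Convolution and pooling then take one scalar estimate each, and the published constants appear without Fourier analysis, operator norms of convolutions or any count of overlapping windows. Two of the original layer statements are false when read literally, and we give counterexamples and corrections. Nevertheless, the published network bound holds unchanged, for all kernel sizes and strides, whenever the fully-connected activations satisfy the original smoothness hypotheses and each convolution is followed by pooling. The usual product of Euclidean Lipschitz constants cannot prove it in this generality.

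## 1 Introduction

Neural networks classify images accurately, yet their decisions can be overturned by perturbations too small to see [Szegedy et al., 2014]. It is therefore useful to know a radius around a given input within which the decision cannot change. Peck et al. [2017] compute such a radius from the model parameters. They start with the distance to the decision boundary in the last layer and carry it back to the input, with one formula per layer type. We regard this recursion as their main theorem. It consists of their Theorems A.3, 4.1, 4.2 and 4.4, with a curvature constant $M$ supplied by their Theorem A.5 and Algorithm A.1.

In this paper, we give a self-contained proof that takes about a page. Between a convolution and the pooling layer after it, we record only the largest change in each feature map. A filter cannot move any one output by more than its own norm times the norm of the perturbation, and pooling is controlled by the largest change among its inputs. Neither fact depends on where the windows lie.

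No proof can establish every original statement literally, for two reasons.

- **Their Theorem 4.2 fails for an arbitrary next layer** as soon as the windows of the convolution overlap. We prove it as printed when the next layer is a pooling layer carrying the bound of their Theorem 4.4, which is how they apply it. In the other cases we supply a missing factor.
- **Their Theorem 4.1 fails if $M$ bounds only the individual second partial derivatives**, as in their appendix. We prove it as printed when $M$ bounds second directional derivatives, and we show that the value returned by their algorithm has this stronger property.

Section 2 reviews earlier proofs, Section 3 fixes notation and Section 4 states the bounds. Section 5 applies them to LeNet and compares the arguments, and Section 6 concludes. Appendix A contains the entire proof. Appendix B, on which the proof does not depend, contains the counterexamples.

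## 2 Related work

Earlier arguments bound either the slope or the curvature of each layer.

### 2.1 Lipschitz bounds

Szegedy et al. [2014] multiply the Euclidean Lipschitz constants of the layers and treat convolutions by the Fourier transform. Tsuzuku et al. [2018], building on Cisse et al. [2017], treat both convolution and pooling by counting the windows that contain a given pixel. Theirs is the simplest earlier argument we know for these layers, and its constants are often better than those of Peck et al. However, even the product of the exact Euclidean constants can miss the bound of Peck et al. by an unbounded factor (Section 5).

The closest precedent for our change of norm comes from generalization theory. Ledent et al. [2021] adapt the norms on activation spaces to the architecture and exploit the $L_\infty$-continuity of pooling. We use the same principle. What we add is a mixed norm for which the convolution and pooling constants of Peck et al. are both correct as printed.

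### 2.2 Curvature bounds

Peck et al. expand a fully-connected block to second order and solve a quadratic inequality. We keep this step. They bound the curvature by an induction on multi-indices that treats pure and mixed derivatives separately. Singla and Feizi [2020] use a closed formula for the Hessian of a network. Entesari et al. [2024] prove a composition rule for Lipschitz constants of Jacobians, which gives a recursion of the same shape as that of Peck et al.

We instead differentiate along a line, as in forward-mode automatic differentiation [Griewank and Walther, 2008], so that only the scalar chain rule is needed. For the output layer we use the classical distance to a hyperplane, as in Moosavi-Dezfooli et al. [2016].

## 3 Theoretical framework

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tensor, $\|\cdot\|_F$ is the Euclidean norm of its entries. The largest absolute entry is $\|\cdot\|_\infty$. If $\mathbf R$ has feature maps $\mathbf R_1,\mathbf R_2,\dots$, its *peak norm* is

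$$\|\mathbf R\|_{\rm pk}=\Big(\sum_i\|\mathbf R_i\|_\infty^2\Big)^{1/2}\le\|\mathbf R\|_F .$$

Fix a feedforward classifier and a sample, and let $y$ be the resulting input to some layer. A perturbation $r$ is *adversarial* for that layer if replacing $y$ by $y+r$ changes the predicted class. We do not require the true label to be preserved, which only strengthens the lower bounds.

A number $\kappa\ge0$ is a *robustness bound* for the layer if every adversarial perturbation has Euclidean norm at least $\kappa$. It is a *peak bound* if every adversarial perturbation has peak norm at least $\kappa$. Every peak bound is thus a robustness bound.

If a layer computes $h$ and $r$ is adversarial for it, then by definition

$$\Delta=h(y+r)-h(y)\quad\text{is adversarial for the next layer.}\tag{1}$$

### 3.1 Families of classifiers

We consider compositions of the following layers that end in a softmax layer.

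A *softmax layer* returns the class $c$ that maximizes $w_c\cdot y+b_c$, with ties going to the smallest index. We assume that the $w_c$ are not all equal, since otherwise the classifier is constant.

A *fully-connected block* is a map $h_L$, where $h_0(x)=x$ and $h_l(x)=g_l(V_lh_{l-1}(x)+b_l)$. The activations $g_l$ act coordinatewise.

Convolutional and pooling layers use a $t\times t$ grid of windows of size $q\times q$, placed with stride $s$. Let $\mathbf X[j,k]$ be the part of $\mathbf X$ in window $(j,k)$. A *convolutional layer* with kernel $\mathbf W\neq0$, made up of filters $\mathbf W_i$, has outputs

$$g\big(\langle\mathbf W_i,\mathbf X[j,k]\rangle+b_i\big),$$

where $g$ is ReLU or any other 1-Lipschitz function. A *pooling layer* has outputs $P(\mathbf X_i[j,k])$, where $P$ is the maximum, the average or the $L_p$ norm with $p\ge1$. Put $\lambda=1$ in the first two cases and $\lambda=q^{2/p}$ in the third.

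## 4 Lower bounds on classifier robustness

We state one bound per layer type and then combine them. Expressions (2), (4), (5), (6) and (7) are those of Peck et al. All proofs are in Appendix A.

### 4.1 Softmax output layers

**Theorem 1.** *If a softmax layer assigns class $c$ to $y$, the infimum of the norms of its adversarial perturbations is*

$$\min_{c':\,w_{c'}\ne w_c}\frac{|(w_{c'}-w_c)\cdot y+b_{c'}-b_c|}{\|w_{c'}-w_c\|}.\tag{2}$$

### 4.2 Fully-connected layers

For a function $h$ with coordinates $h^{(i)}$, let $D_u^2h^{(i)}(x)$ be the second derivative of $\tau\mapsto h^{(i)}(x+\tau u)$ at $\tau=0$.

**Theorem 2.** *Let $h:\mathbb R^d\to\mathbb R^n$ be twice differentiable, with Jacobian $J$ at $y$. Suppose that $M>0$ satisfies*

$$|D_u^2h^{(i)}(x)|\le M\|u\|^2\quad\text{for all }i,x,u.\tag{3}$$

*If $\|h(y+r)-h(y)\|\ge\kappa\ge0$, then*

$$\|r\|\ge\frac{\sqrt{\|J\|^2+2M\sqrt n\,\kappa}-\|J\|}{M\sqrt n}.\tag{4}$$

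By (1), this applies to every adversarial $r$ when the next layer has robustness bound $\kappa$. By the triangle inequality, it also applies under the original condition $\|h(y+r)\|=\|h(y)\|+\kappa$.

The next result shows that the constant computed by Peck et al. is admissible.

**Theorem 3.** *Let $h_L$ be a fully-connected block with twice differentiable activations satisfying $|g_l'|\le A_l$ and $|g_l''|\le B_l$. Let $\sigma_l$ be the largest $L_1$ norm of a row of $V_l$. Set $N_0=1$, $M_0=0$ and*

$$N_l=A_l\sigma_lN_{l-1},\qquad M_l=B_l\sigma_l^2N_{l-1}^2+A_l\sigma_lM_{l-1}.\tag{5}$$

*Then $h_L$ is twice differentiable and satisfies (3) for every $M\ge M_L$.*

### 4.3 Convolutional layers

**Theorem 4.** *If the layer after a convolutional layer has peak bound $\kappa$, every adversarial perturbation $\mathbf R$ of the convolutional layer satisfies*

$$\|\mathbf R\|_F\ge\frac{\kappa}{\|\mathbf W\|_F}.\tag{6}$$

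*If $\kappa$ is only a robustness bound, the same holds with $\kappa/t$ in place of $\kappa$.*

### 4.4 Pooling layers

Pooling supplies the peak bound that convolution needs.

**Theorem 5.** *If the layer after a pooling layer has robustness bound $\kappa$, every adversarial perturbation $\mathbf R$ of the pooling layer satisfies*

$$\|\mathbf R\|_F\ge\|\mathbf R\|_{\rm pk}\ge\frac{\kappa}{\lambda t}.\tag{7}$$

### 4.5 Complete networks

**Main Theorem.** *Consider a classifier as in Section 3.1 whose fully-connected blocks satisfy the hypotheses of Theorem 2, for instance by Theorem 3. Suppose each convolutional layer is followed by a pooling layer. Start from (2) and apply (4), (6) and (7) from the output back to the input. Then no perturbation of the sample with Euclidean norm below the resulting number changes the predicted class.*

*The assumption on the order of the layers can be dropped by dividing (6) by the output width $t$ at each convolution that is not followed by pooling.*

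## 5 Application and comparison

LeNet consists of two convolution–pooling pairs, a hidden fully-connected layer and a softmax layer. Let $\mathbf W^{(1)},\mathbf W^{(2)}$ be the kernels, and let $t_1,t_2$ be the output widths of the MAX or average pooling layers. Let $\kappa_6$ be given by (2), and let $\kappa_5$ be given by (4) with $\kappa=\kappa_6$. The Main Theorem yields the radius

$$\kappa_1=\frac{\kappa_5}{t_1t_2\,\|\mathbf W^{(1)}\|_F\,\|\mathbf W^{(2)}\|_F},$$

which is the formula in Section 5 of Peck et al. The hidden fully-connected activation must be smooth here, since (4) does not extend to an exact ReLU (Remark B.3).

The table lists what each route uses.

| Step | Peck et al. | Later work (Section 2) | This paper |
|---|---|---|---|
| Softmax | Boundary-crossing lemma, Lagrange multiplier | Cauchy–Schwarz | Cauchy–Schwarz |
| Curvature constant | Multi-index induction with three cases | Hessian formula, or composition rule for Jacobians | Scalar chain rule |
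| Convolution | Three lemmas, one of them false | Fourier transform, or overlap lemma and window count | Cauchy–Schwarz for one output |
| Pooling | Three lemmas and three separate cases | Overlap lemma and window count | One estimate for one output |

The softmax and Taylor steps are standard. The simplification lies in the last three rows.

The Euclidean Lipschitz route also does not reach the full theorem. Take one all-ones $q\times q$ filter with stride 1 and a $t\times t$ output, followed by MAX pooling over the whole feature map. Comparing the zero image with the all-ones image shows that the Euclidean Lipschitz constant of the convolutional layer, with zero bias, is at least

$$\frac{qt}{q+t-1}\,\|\mathbf W\|_F .$$

The constant of the pooling layer is 1. Formulas (6) and (7) together divide only by $\|\mathbf W\|_F$. For $t=q$, the Lipschitz product therefore loses a factor greater than $q/2$.

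For other shapes the comparison is reversed. With $28\times28$ inputs, $5\times5$ kernels of stride 1 and disjoint $2\times2$ MAX pooling, counting overlaps replaces $t_1t_2=48$ by $25$. We do not claim to improve on the best numerical certificates.

## 6 Conclusion and future work

The network bound of Peck et al. follows from estimating one output at a time and summing squares. Their convolution and pooling constants fit together once the space between the two layers carries the peak norm. Their curvature recursion is the chain rule along a line.

Since neither the peak norm nor the Euclidean norm always gives the larger radius, it would be worth studying intermediate norms adapted to the pooling windows.

## A Proofs of lower bounds

Throughout, $\Delta$ is the change in the output of the layer, as in (1).

### A.1 Softmax output layers

*Proof of Theorem 1.* For $c'\neq c$, put $w=w_{c'}-w_c$ and $b=b_{c'}-b_c$, so that $w\cdot y+b\le0$. Suppose $y+r$ receives class $c'$. Then $w\cdot(y+r)+b\ge0$, and $w\ne0$ because the ranking of $c$ and $c'$ has changed. Hence

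$$|w\cdot y+b|\le w\cdot r\le\|w\|\,\|r\|.$$

Conversely, if $w\neq0$, any step in the direction of $w$ longer than $|w\cdot y+b|/\|w\|$ puts $c'$ strictly ahead of $c$. ∎

### A.2 Fully-connected layers

*Proof of Theorem 2.* Taylor's theorem for $\tau\mapsto h^{(i)}(y+\tau r)$ on $[0,1]$, together with (3), gives $|\Delta_i-(Jr)_i|\le\frac M2\|r\|^2$. There are $n$ coordinates, so

$$\kappa\le\|\Delta\|\le\|J\|\,\|r\|+\tfrac12M\sqrt n\,\|r\|^2 .$$

The last expression is strictly increasing in $\|r\|$ and equals $\kappa$ at the right-hand side of (4). ∎

*Proof of Theorem 3.* The map $h_L$ is a composition of twice differentiable maps. Fix $x$ and a unit vector $u$, and feed $x+\tau u$ to the block. We claim that every coordinate of $h_l$, as a function of $\tau$, has first and second derivatives bounded in absolute value by $N_l$ and $M_l$.

This is clear for $l=0$. If it holds for $l-1$, each coordinate $a(\tau)$ of $V_lh_{l-1}+b_l$ satisfies $|a'|\le\sigma_lN_{l-1}$ and $|a''|\le\sigma_lM_{l-1}$. Therefore

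$$|(g_l\circ a)'|=|g_l'(a)\,a'|\le N_l,\qquad |(g_l\circ a)''|=|g_l''(a)\,(a')^2+g_l'(a)\,a''|\le M_l .$$

The case $l=L$ gives (3) for unit vectors, and rescaling gives it for all $u$. ∎

### A.3 Convolutional layers

*Proof of Theorem 4.* Since $g$ is 1-Lipschitz, Cauchy–Schwarz gives

$$|\Delta_{ijk}|\le|\langle\mathbf W_i,\mathbf R[j,k]\rangle|\le\|\mathbf W_i\|_F\,\|\mathbf R\|_F .$$

Maximizing over $j,k$ and summing squares over $i$ yields $\|\Delta\|_{\rm pk}\le\|\mathbf W\|_F\|\mathbf R\|_F$. If $\kappa$ is a peak bound, then $\|\Delta\|_{\rm pk}\ge\kappa$ by (1). If it is a robustness bound, then $\|\Delta\|_{\rm pk}\ge\|\Delta\|_F/t\ge\kappa/t$. ∎

### A.4 Pooling layers

*Proof of Theorem 5.* The maximum, the average and the $L_p$ norm of $q^2$ numbers are all subadditive and satisfy $P(v)\le\lambda\|v\|_\infty$. Subadditivity gives $-P(-v)\le P(u+v)-P(u)\le P(v)$, so

$$|\Delta_{ijk}|\le\lambda\|\mathbf R_i\|_\infty .$$

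Each feature map has $t^2$ outputs. Summing squares and using (1) gives $\kappa\le\|\Delta\|_F\le\lambda t\,\|\mathbf R\|_{\rm pk}$. ∎

### A.5 Complete networks

*Proof of the Main Theorem.* We use induction from the output layer, where Theorem 1 gives a robustness bound. Theorems 2, 4 and 5 carry a robustness bound back by one layer or block. At a pooling layer the number obtained is also a peak bound, so a convolution directly before it uses (6) unchanged. Any other convolution uses the second part of Theorem 4. ∎

## B Auxiliary results

These results show why the two qualifications in Section 1 are needed. In each example $\kappa>0$, and the true label may be taken to be constant.

**Proposition B.1.** *Fix the window size $q$, stride $s$ and output width $t$ of a convolutional layer. Put $a=\lceil q/s\rceil$, $m=\min(a,t)$ and $\gamma=at/(a+t-1)$. Suppose the next layer has robustness bound $\kappa$.*

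1. *Every adversarial perturbation has norm at least $\kappa/(m\|\mathbf W\|_F)$.*
2. *For some such network, adversarial perturbations have norms arbitrarily close to $\kappa/(\gamma\|\mathbf W\|_F)$.*

*Consequently, Theorem 4.2 of Peck et al. holds for all kernels and all next layers if and only if $s\ge q$ or $t=1$.*

*Proof.* Part 1 is the overlap count of Cisse et al. [2017] and Tsuzuku et al. [2018]. Along each axis, a pixel lies in at most $m$ windows, because $q$ consecutive integers contain at most $a$ multiples of $s$. Thus

$$\kappa^2\le\|\Delta\|_F^2\le\sum_i\|\mathbf W_i\|_F^2\sum_{j,k}\|\mathbf R[j,k]\|_F^2\le m^2\|\mathbf W\|_F^2\|\mathbf R\|_F^2 .$$

For part 2, use one channel, one filter, ReLU, zero bias and the zero image of width $s(t-1)+q$. Number rows and columns from 0. Let the filter $\mathbf W$ and an image $\mathbf E$ equal 1 where both indices are multiples of $s$, and 0 elsewhere. Then $\|\mathbf W\|_F=a$, $\|\mathbf E\|_F=a+t-1$ and $\langle\mathbf W,\mathbf E[j,k]\rangle=a^2$ for every window.

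Follow this layer by a softmax layer with the two scores $\kappa$ and $t^{-1}\sum_{j,k}y_{jk}$. By Theorem 1, it has robustness bound $\kappa$ at $y=0$. The perturbation $\varepsilon\mathbf E$ is adversarial whenever $\varepsilon a^2t>\kappa$. As $\varepsilon$ decreases to this threshold, its norm tends to

$$\frac{\kappa(a+t-1)}{a^2t}=\frac{\kappa}{\gamma\|\mathbf W\|_F}.$$

Finally, $m=1$ if $s\ge q$ or $t=1$. Otherwise $at-(a+t-1)=(a-1)(t-1)>0$, so $\gamma>1$. ∎

Since $\gamma>m/2$, part 1 is optimal up to a factor of 2. For a small instance, take $q=t=2$, $s=1$ and $\kappa=8$. The printed bound is 4, while perturbations of every norm above 3 can change the class. The error is in the proof of Lemma B.3 of Peck et al., which replaces the square of a sum by the sum of the squares.

**Proposition B.2.** *In Theorem 2, replace (3) by the assumption that all second partial derivatives are at most $M$ in absolute value. Then (4) holds with $dM$ in place of $M$, and the factor $d$ cannot be reduced.*

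*Proof.* We have $|D_u^2h^{(i)}|\le M(\sum_j|u_j|)^2\le dM\|u\|^2$, so Theorem 2 applies with $dM$.

For sharpness, take $h(x)=\frac12(x_1+\dots+x_d)^2$ and $y=0$. Then $n=1$, $J=0$ and all second partial derivatives equal 1. The vector $r$ with all entries equal to $\sqrt{2\kappa}/d$ has $h(r)=\kappa$ and $\|r\|=\sqrt{2\kappa/d}$. Formula (4) with a constant $M'$ asserts $\|r\|\ge\sqrt{2\kappa/M'}$, which forces $M'\ge d$. ∎

**Remark B.3.** ReLU lies outside the hypotheses of Theorem 2, and no choice of $M$ extends (4) to it. For $h=\mathrm{ReLU}$ on $\mathbb R$ and $y=-\kappa$, we have $J=0$, and $r=2\kappa$ changes the output by $\kappa$. This contradicts (4) whenever $\kappa<1/(2M)$. A fully-connected ReLU layer with weight matrix $V$ can instead be viewed as a convolution with $q=t=1$, so Theorem 4 gives it the robustness bound $\kappa/\|V\|_F$.
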